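# When Plurality Meets Veto: Necessary Answers under Two Voting Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A query over an election database may apply several voting rules to the same incomplete ballots. We study such queries for plurality and veto, the two pure scoring rules whose possible winners can be found in polynomial time. We consider Boolean unions of conjunctive queries over ordinary relations and the plurality and veto winners of one election, with self-joins and constants but without inequalities. For every such query, deciding whether it holds in all completions is coNP-complete or reduces to Exact Matching, and the criterion is decidable. In the second case the problem is in coRP, and it is in PTIME when no constant of the query is a candidate. Whether the two rules necessarily share a winner is already coNP-complete. One query on the tractable side is polynomial-time equivalent to Exact Matching.

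## 1 Introduction

Different voting rules may select different winners from the same ballots. When the ballots are partial orders, even a single rule has many possible outcomes. Konczak and Lang [9] summarized these outcomes through the necessary and the possible winners. Among the nontrivial pure positional scoring rules, the possible-winner problem is in PTIME for plurality and veto and is NP-complete for all others [1, 2].

Kimelfeld, Kolaitis and Stoyanovich [7] placed these notions in a relational setting. Their queries use a relation Winner(rule, election, candidate), and a query is *necessary* if it holds in every completion of the ballots. Under plurality, they proved tractability when the Winner atoms are pairwise disconnected, and coNP-completeness for two connected Winner atoms when no ordinary relation is repeated. Kimelfeld, Kolaitis and Tibi [8] continued with unions of conjunctive queries under positional scoring rules.

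Since the rule is an attribute, one query can compare different rules. An example in [7] does so, asking about a Borda winner and a 2-approval winner of the same poll. To our knowledge, however, the known complexity results for such queries treat one rule at a time. We ask what happens when the two tractable rules are applied to the same completion.

**Motivating Example.** A single voter prefers Adams to Cole and says nothing about Baker. She may rank Baker first, and she may rank Baker last, but not both. Hence it is necessary that Adams wins under plurality or Baker wins under veto. This conclusion is lost if each rule is given its own completion.

Write $\mathsf{Pl}(x)$ and $\mathsf{Ve}(x)$ for "$x$ wins under plurality" and "$x$ wins under veto", and consider four queries, with $x$ existentially quantified:

$$
\begin{aligned}
q_a &= \mathsf{Pl}(x)\wedge\mathsf{Ve}(x),\\
q_b &= (\mathsf{Pl}(x)\wedge \mathsf{Green}(x))\vee(\mathsf{Ve}(x)\wedge \mathsf{Green}(x)),\\
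q_c &= q_a\wedge \mathsf{Pl}(\mathtt{Adams}),\\
q_d &= q_c\vee\mathsf{Ve}(\mathtt{Baker})\vee\mathsf{Ve}(\mathtt{Cole}).
\end{aligned}
$$

None of them connects two winner variables, so the criterion for a single rule suggests that all four are easy. In fact, necessity is coNP-complete for $q_a$ and $q_b$. The extra atom of $q_c$ brings the problem down to coRP, and for $q_d$ it is equivalent to Exact Matching.

**Contributions.** We classify the data complexity of necessity for all Boolean unions of conjunctive queries, without inequalities, over ordinary relations and the plurality and veto winners of one election. There are three obstructions, each of which makes the problem coNP-complete. The first generalizes the connectivity condition of [7], and the other two arise only when both rules are present.

In the absence of obstructions, we reduce the problem to Exact Matching. The algorithm is deterministic and polynomial if the query uses one rule or none of its constants is a candidate. Finally, $q_d$ shows that making it deterministic for all unobstructed queries is the same task as derandomizing Exact Matching.

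## 2 Preliminaries

**Profiles and winners.** A *partial profile* over a set $C$ of candidates consists of partial orders $P_1,\dots,P_n$, called *ballots*. A *completion* extends each ballot to a total order. In a completion, $f(c)$ and $\ell(c)$ denote the numbers of voters who rank $c$ first and last. The plurality winners maximize $f$, and the veto winners minimize $\ell$. As in [7], ties are not broken.

Let $U_j$ and $L_j$ be the sets of maximal and minimal elements of $P_j$. For $|C|\ge2$, some extension of $P_j$ ranks $x$ first and $y$ last if and only if $x\in U_j$, $y\in L_j$ and $x\ne y$. We call such a pair $(x,y)$ *legal*. A member of $U_j\cap L_j$ is *isolated*, that is, incomparable to all other candidates. If a ballot has an isolated candidate, it has another maximal element and another minimal element.

When $U\setminus L$ and $L\setminus U$ are nonempty, $[U\mid L]$ denotes the ballot that isolates $U\cap L$ and puts the other candidates in three tiers, with $U\setminus L$ at the top and $L\setminus U$ at the bottom. Its maximal elements are $U$ and its minimal elements are $L$.

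**Queries and necessity.** A *structure* is a finite set of facts over the ordinary relations and the unary relations $\mathsf{Pl}$ and $\mathsf{Ve}$. Facts over the last two are *winner facts*. We write $S+\alpha$ and $S-\alpha$ for adding and deleting a fact. A *query* is a Boolean union of conjunctive queries over these relations, with constants and self-joins allowed.

For an ordinary database $D$ and a completion $T$, let $D_T$ be $D$ together with the winner facts of $T$. For a fixed query $q$, the problem $\mathsf{Necessity}(q)$ takes $D$, $C$ and a partial profile, and asks whether $D_T\models q$ for all completions $T$.

**Exact matchings and factors.** *Exact Matching* [11] asks whether a graph with red and blue edges has a perfect matching with exactly $k$ red edges. It belongs to RP [10]. Given a loopless multigraph with an interval at each vertex, a *factor* is a set of edges in which the degree of each vertex lies in its interval. The following lemma is a standard use of Tutte's gadget [13].

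**Lemma 1.** *For nonnegative integer edge weights given in unary, the existence of a factor of a given weight reduces to Exact Matching. A factor of minimum weight, if there is one, can be found in polynomial time.*

*Proof.* Replace each edge by two *ports*, one per endpoint, joined by an edge of the same weight. All other edges will have weight 0. Consider a vertex of degree $d$, whose interval we may assume to be a nonempty $[a,b]\subseteq[0,d]$. Add $d-a$ vertices adjacent to all its ports, and mark $b-a$ of them. Add one further marked vertex if the total number of vertices is odd, and make the marked vertices a clique.

The sets of port-to-port edges of perfect matchings are exactly the factors. A minimum-weight perfect matching can be found in polynomial time [4]. For the first claim, replace each edge of weight $k$ by a path of $2k+1$ edges. Color $k$ of its odd-numbered edges red and the rest blue. ∎

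We use weights to maintain a fixed number of *counters* with values in $[0,n]$. If each counter is a digit in base $n+1$, then prescribing all their values amounts to prescribing one polynomially bounded weight.

## 3 A Criterion for Queries with Two Rules

**Components and blocks.** Let $K$ be the set of constants of $q$. Add to $q$ all disjuncts obtained by substituting members of $K$ for some of the variables, and from then on let variables range over values outside $K$. The meaning of $q$ does not change. Accordingly, homomorphisms fix $K$ and send all other values outside $K$. We identify a conjunctive query with the structure formed by its atoms.

A *component* is either a ground atom or a conjunctive query whose atoms are non-ground and connected through shared variables. A *block* is a disjunction of components. By distributivity, $q$ is a conjunction of blocks.

The *sum* of several structures is their union after the values outside $K$ are renamed apart. A component that holds in a sum holds in one of the summands. Therefore, *a sum of structures that falsify a block also falsifies it*.

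**Normal form.** A structure is *proper* if it has a $\mathsf{Pl}$-fact and a $\mathsf{Ve}$-fact. Every $D_T$ is proper. Without changing $q$ on proper structures, we can ensure the following.

- **(N1)** No block holds in all proper structures.
- **(N2)** No block implies another block.
- **(N3)** If $\alpha$ is an atom of a component $\varphi$ of a block $\kappa$, then $\varphi-\alpha$ falsifies $\kappa$.

For (N1) and (N2), delete redundant blocks one at a time. The first condition can be tested on structures with two facts, and the second by evaluating one block on the components of another. If (N3) fails, then either another component of $\kappa$ maps into $\varphi$, and we drop $\varphi$, or $\varphi$ maps into $\varphi-\alpha$, and we replace it by its image. From now on, we fix a normal form of $q$.

**Obstructions.** A *winner variable* is a variable that occurs in a $\mathsf{Pl}$-atom or a $\mathsf{Ve}$-atom. A component with exactly one winner variable is a *$\mathsf{Pl}$-component*, a *$\mathsf{Ve}$-component* or a *double component*, according to whether it uses only $\mathsf{Pl}$, only $\mathsf{Ve}$, or both.

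**Definition 1.** A block $\kappa$ of $q$ is *obstructed* if one of the following holds.

- **(O1)** Some component of $\kappa$ has at least two winner variables.
- **(O2)** $\kappa$ has a $\mathsf{Ve}$-component, and also a $\mathsf{Pl}$-component or a double component.
- **(O3)** There are a structure $H$ and a value $b\notin K$ such that $H$ satisfies all blocks of $q$, the only $\mathsf{Pl}$-fact of $H$ is $\mathsf{Pl}(b)$, and both $H-\mathsf{Pl}(b)$ and $H-\mathsf{Ve}(b)$ falsify $\kappa$.

These conditions are decidable. In (O3), we may shrink $H$ to the image of one component from each block, which bounds its size.

**Example 1.** The queries $q_a$ and $q_b$ each form a single block. The first satisfies (O3) with $H=\{\mathsf{Pl}(b),\mathsf{Ve}(b)\}$, and the second satisfies (O2).

**Example 2.** Let $\delta$ be the component $\mathsf{Pl}(x)\wedge\mathsf{Ve}(x)$. The blocks of $q_c$ are $\mathsf{Pl}(\mathtt{Adams})$ and $\delta\vee\mathsf{Ve}(\mathtt{Adams})$. Those of $q_d$ are obtained by adding $\mathsf{Ve}(\mathtt{Baker})\vee\mathsf{Ve}(\mathtt{Cole})$ to each. In both queries, the only conceivable obstruction is (O3) for the second block. A witness $H$ would contain no ground atom of that block. The first block would then force $\mathsf{Pl}(\mathtt{Adams})\in H$, which (O3) forbids. So neither query has an obstructed block.

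Several of our tools come from earlier work. The treatment of constants and the decomposition into blocks follow Dalvi and Suciu [3]. Flow algorithms for plurality and veto, and the adjustment of scores by total votes, appear in Betzler and Dorn [2]. The interaction of first and last places underlies the hardness of possible winners for the single rule $(2,1,\dots,1,0)$, due to Baumeister and Rothe [1]. Fitzsimmons and Hemaspaandra [5] proved a control problem for that rule, on complete ballots, equivalent to bipartite Exact Matching.

## 4 Complexity of Necessary Answers

For every $q$, the problem $\mathsf{Necessity}(q)$ is in coNP, because a falsifying completion can be checked in polynomial time. Our main result follows from Theorems 2 and 3 below.

**Theorem 1.** *Let $q$ be a query, as defined in Section 2, in normal form.*

- *If no block of $q$ is obstructed, then $\mathsf{Necessity}(q)$ reduces to Exact Matching and is in coRP. It is in PTIME if, in addition, $q$ has no constants or uses only one of the two rules.*
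- *Otherwise, $\mathsf{Necessity}(q)$ is coNP-complete.*

### 4.1 Tractability Results

**Theorem 2.** *If no block of $q$ is obstructed, then from each input one can compute, in polynomial time, a list of Exact Matching instances that are all negative if and only if $q$ is necessary. If, in addition, $q$ uses only one rule or $K\cap C=\emptyset$, then necessity can be decided in deterministic polynomial time.*

The rest of this subsection proves Theorem 2. We assume $|C|\ge3$, since otherwise the possible scores can be enumerated. We ignore the blocks that $D$ already satisfies. For any other block $\kappa$, define

$$
\begin{aligned}
A&=\{c\in C: D+\mathsf{Pl}(c)\models\kappa\},\\
B&=\{c\in C: D+\mathsf{Ve}(c)\models\kappa\},\\
G&=\{c\in C\setminus(A\cup B): D+\mathsf{Pl}(c)+\mathsf{Ve}(c)\models\kappa\}.
\end{aligned}
$$

Ground atoms are separate components, so $G\cap K=\emptyset$. Since (O1) fails, a match of a component uses winner facts about at most one candidate. This gives:

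$(*)$ The database $D$, extended by winner facts about candidates, falsifies $\kappa$ if and only if no member of $A$ has a $\mathsf{Pl}$-fact, no member of $B$ has a $\mathsf{Ve}$-fact, and no member of $G$ has both.

Since (O2) fails, there are two cases to consider. We begin with the simpler one.

**Lemma 2.** *Suppose that $\kappa$ has no $\mathsf{Pl}$-component and no double component. The existence of a completion that falsifies $\kappa$ reduces to a disjunction of polynomially many Exact Matching instances. It is decidable in polynomial time if $A=\emptyset$.*

*Proof.* Here $A\subseteq K$ and $G=\emptyset$. By $(*)$, a completion falsifies $\kappa$ exactly when there are candidates $w,z$ and an integer $s\in[0,n]$ such that $f(w)>f(a)$ for all $a\in A$, and $\ell(z)\le s<\ell(b)$ for all $b\in B$. Try all choices of $w,z,s$.

Create a vertex of required degree 1 for each voter, and a vertex for each candidate whose interval expresses the conditions on $\ell$. For each legal pair $(x,y)$ of a voter, join that voter to $y$. Keep counters for the values of $f$ on $A\cup\{w\}$, and apply Lemma 1 to each combination of values that satisfies the conditions on $f$. If $A=\emptyset$, no counters are needed. ∎

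In the second case, $\kappa$ has no $\mathsf{Ve}$-component, so $B\subseteq K$. Now both first and last places matter for unboundedly many candidates. We will show that, apart from boundedly many exceptions, it suffices to count the last places given by voters who cannot rank that candidate first.

A *plan* consists of the following.

- Candidates $w,z$ and integers $t,s\in[0,n]$.
- A set $Y$ of candidates. If $B=\emptyset$, then $Y=\emptyset$. Otherwise, $B\subseteq Y$ and $|Y\setminus B|\le1$.
- Sets $U'_j,L'_j$ for all voters. These are either the original sets $U_j,L_j$, or the *restricted* sets, obtained as follows. Whenever $z\in L_j$ and $|L_j|\ge2$, delete $z$ from $L_j$. If a single candidate then remains, delete that candidate from $U_j$.

There are polynomially many plans. Put $G'=G\setminus(Y\cup\{z\})$, and let $\ell^*(c)$ be the number of voters $j$ who rank $c$ last and have $c\notin U'_j$. A completion *fits* the plan if the pair of each voter $j$ lies in $U'_j\times L'_j$ and the following hold.

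- **(C1)** $f(w)=t$, and $f(c)\le t$ for all $c$, with strict inequality for $c\in A\cup(G\cap\{z\})$.
- **(C2)** $\ell(z)\le s$.
- **(C3)** $\ell(c)>s$ for all $c\in B$, and for all $c\in G\cap Y$ with $f(c)=t$.
- **(C4)** Every $c\in G'$ has $\ell^*(c)\ge s$, with strict inequality if $f(c)=t$.

Among the completions that falsify $q$, call one *extremal* if its largest value of $f$ is as large as possible and, subject to that, its smallest value of $\ell$ is as small as possible. The next lemma is where the absence of (O3) is used.

**Lemma 3.** *A completion that fits a plan falsifies $\kappa$. An extremal completion that falsifies $\kappa$ fits some plan.*

*Proof.* In a fitting completion, the plurality winners are the candidates with $f(c)=t$, and no candidate with $\ell(c)>s$ is a veto winner. The first claim follows from $(*)$.

For the second claim, let $T$ be extremal and falsify $\kappa$. Choose a plurality winner $w$ and a veto winner $z$, and put $t=f(w)$ and $s=\ell(z)$. By $(*)$, conditions (C1)–(C3) hold for every choice of $Y$. It remains to secure (C4).

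First, let $c\in G$ have $f(c)<t$. In every vote where $c$ is isolated and last, move it up by one position. No first place changes, since $|C|\ge3$. If $c$ now had fewer than $s$ last places, it would be the only veto winner. By $(*)$, the block $\kappa$ would still be false, contradicting extremality. Hence $\ell^*(c)\ge s$ in $T$, for either choice of the sets $U'_j$.

Next, let $c\in G$ have $f(c)=t$, so that $\ell(c)>s$ and $c\ne z$. Call a voter $j$ *bad for $c$* if $j$ ranks $c$ last and $c\in U_j$. If no voter is bad for $c$, then $\ell^*(c)=\ell(c)>s$, as required.

Suppose that $j$ is bad for $c$. Choose any $y\in L_j\setminus\{c\}$, and obtain $T'$ by giving $j$ the pair $(c,y)$. In $T'$, the candidate $c$ is the only plurality winner, with $t+1$ first places. By extremality, $T'$ satisfies $q$. If no member of $B$ were a veto winner in $T'$, then by $(*)$ the structure $H=D_{T'}$ and the value $b=c$ would witness (O3). So some member of $B$ is a veto winner in $T'$. Members of $B$ still have more than $s$ last places in $T'$, and therefore so does every candidate. This forces $y=z$. Since $y$ was arbitrary, we conclude that

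$$
B\neq\emptyset,\qquad L_j=\{c,z\},\qquad \ell(c)\ge s+2\text{ in }T. \tag{1}
$$

We can now complete the plan.

*Case 1: $B=\emptyset$.* By (1), there are no bad voters. Take $Y=\emptyset$ and the original sets.

*Case 2: $B\ne\emptyset$, and every voter $i$ who ranks $z$ last has $L_i=\{z\}$.* Take $Y=B$ and the restricted sets, which $T$ respects. By (1), a voter $j$ who is bad for $c$ has $c\notin U'_j$. Thus $\ell^*(c)=\ell(c)>s$.

*Case 3: $B\ne\emptyset$, and some voter $i$ has the pair $(x,z)$ and a minimal element $y'\ne z$.* Take $Y=B\cup\{x\}$ and the original sets. Suppose that some $j$ is bad for a plurality winner $c\in G'$, and form $T'$ as above. Note that $i\ne j$ and $c\ne x$. Change the pair of $i$ to $(x,y')$ if $y'\ne x$. Otherwise $x$ is isolated, and we change the pair to $(x',x)$ for another maximal element $x'$. Call the result $T''$.

In $T''$, the candidate $z$ again has $s$ last places, $c$ has at least $s+1$ by (1), and nobody else has fewer than in $T$. So every veto winner of $T''$ is a veto winner of $T$. Also, $c$ has at least $t+1$ first places, and every other candidate has gained at most one. So every plurality winner of $T''$ is a plurality winner of $T$. Therefore $T''$ falsifies $q$, contradicting the maximality of $t$. ∎

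**Lemma 4.** *The existence of a completion that fits a given plan reduces to a disjunction of polynomially many Exact Matching instances. It is decidable in polynomial time if $Y=\emptyset$.*

*Proof.* We construct a factor problem. Keep counters for $\ell(z)$, and for $f(c)$ and $\ell(c)$ with $c\in Y$. There are at most $2|K|+3$ of them. Their values decide (C2), (C3), and the part of (C1) that concerns $Y$.

For $c\notin Y$, create a vertex $c^P$ whose interval is the range that (C1) allows for $f(c)$. For $c\in G'$, also create a vertex $c^V$ of required degree at least $s+1$, and join $c^P$ to $c^V$ unless $c=w$. Selecting this edge imposes $f(c)\le t-1$ and $\ell^*(c)\ge s$. Omitting it imposes $f(c)\le t$ and $\ell^*(c)\ge s+1$. This expresses (C4).

For a voter $j$, let $N_j=G'\cap(L'_j\setminus U'_j)$, and create a vertex $j^0$ with interval $[0,1]$. Each edge below increments the counters of the places that it assigns.

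If $N_j=\emptyset$, then $j$ contributes nothing to $\ell^*$ on $G'$. Create one vertex of required degree 1, with an edge for every legal pair $(x,y)\in U'_j\times L'_j$. The edge leads to $x^P$ if $x\notin Y$, and to $j^0$ otherwise.

If $N_j\ne\emptyset$, we may assume that $j$ ranks a member of $N_j\cup Y$ last. Indeed, replacing any other last candidate by a member of $N_j$ keeps the pair legal and preserves (C1)–(C4). Create vertices $j^P$ and $j^V$ of required degree 1, with the following edges.

- For each $x\in U'_j$, an edge from $j^P$ to $x^P$ if $x\notin Y$, and to $j^0$ if $x\in Y$. It ranks $x$ first.
- For each $y\in N_j$, an edge $j^Vy^V$, and for each $y\in L'_j\cap Y$, an edge $j^Vj^0$. It ranks $y$ last.
- For each two distinct $x\in U'_j\cap Y$ and $y\in L'_j\cap Y$, an edge $j^Pj^V$. It assigns both places.

Because $j^0$ has degree at most 1, the admissible selections correspond exactly to the legal pairs in $U'_j\times L'_j$ whose last candidate is in $N_j\cup Y$.

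Apply Lemma 1 to each acceptable combination of counter values. If $Y=\emptyset$, the only counter is $\ell(z)$, and it suffices to compare its minimum with $s$. ∎

To finish the proof of Theorem 2, apply to each block either Lemma 2, or Lemma 4 for all plans. A positive answer implies that some completion falsifies $q$. Conversely, if $q$ is not necessary, then an extremal completion falsifies some block, and the test for that block is positive by Lemma 2 or Lemma 3.

If $K\cap C=\emptyset$, then $A=\emptyset$ in Lemma 2 and $Y=\emptyset$ in Lemma 4, so both tests run in deterministic polynomial time. If $q$ uses only veto, we apply Lemma 2 throughout, with $A=\emptyset$. If it uses only plurality, we apply Lemma 4 throughout, with $Y=\emptyset$. ∎

### 4.2 Hardness Results

**Theorem 3.** *If $q$ has an obstructed block, then $\mathsf{Necessity}(q)$ is coNP-hard.*

We prove Theorem 3 in the rest of this subsection. We first show that total votes can adjust the scores under the two rules independently.

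**Lemma 5.** *Let $\mathbf P_0$ be a partial profile whose candidates include two* dummies *$g,h$. Let $E_P$ and $E_V$ be nonempty sets of other candidates, with integer* quotas *$k_P(c)$ for $c\in E_P$ and $k_V(c)$ for $c\in E_V$, given in unary. In polynomial time, one can add total votes so that in every completion:*

- *the plurality winners are the members of $E_P$ that maximize $f_0(c)-k_P(c)$;*
- *the veto winners are the members of $E_V$ that minimize $\ell_0(c)-k_V(c)$.*

*Here $f_0$ and $\ell_0$ count only the ballots of $\mathbf P_0$.*

*Proof.* Let $N$ exceed the number of ballots plus $\max|k_V|$. Add $N-k_V(c)$ votes with $c$ last for each $c\in E_V$, and $2N$ such votes for each other candidate, always with a dummy first. Then exactly the members of $E_V$ have fewer than $2N$ last places.

Next, let $N'$ exceed the number of votes so far plus $\max|k_P|$. For each $c\in E_P$, add $N'-k_P(c)$ votes with $c$ first and a dummy last. The members of $E_P$ now have more first places than all other candidates. ∎

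Fix an obstructed block $\kappa$. By (N1), some proper structure falsifies $\kappa$. By (N2), every other block holds in some structure that falsifies $\kappa$. Let $F$ be the sum of these structures. Then $F$ is proper, falsifies $\kappa$, and satisfies all other blocks.

Both reductions below form a sum of $F$ and some gadgets, and take its ordinary facts as $D$. Some winner facts of the gadgets are declared *open*, and all other winner facts of the sum are *fixed*. The values in the $\mathsf{Pl}$-facts form $E_P$, those in the $\mathsf{Ve}$-facts form $E_V$, and $C=E_P\cup E_V\cup\{g,h\}$. We specify $\mathbf P_0$ and apply Lemma 5.

All quotas are 0, except those of the open $\mathsf{Pl}$-facts. In $\mathbf P_0$, the candidate of a fixed $\mathsf{Pl}$-fact is never maximal, and the candidate of a fixed $\mathsf{Ve}$-fact is never minimal. This has two consequences.

- The veto winners are the members of $E_V$ with $\ell_0(c)=0$. In particular, all fixed $\mathsf{Ve}$-facts hold.
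- If nobody exceeds a plurality quota, then the plurality winners are those who meet theirs. In that case all fixed facts hold, so $F\subseteq D_T$, and $q$ is false exactly when $\kappa$ is.

**Lemma 6.** *If $\kappa$ satisfies (O1), then $\mathsf{Necessity}(q)$ is coNP-hard.*

*Proof.* We use satisfiability of formulas in which each clause is entirely positive or entirely negative, which is NP-complete [6]. Let $\varphi$ be a component of $\kappa$ with winner atoms $\alpha(x)$ and $\beta(y)$, where $x\neq y$.

For each Boolean variable $u$, take a copy of $\varphi$ and form the union of the structures $\varphi[x_{u,i}/x,\,y_{u,j}/y]$ over all clause indices $i,j$. The fact $\alpha(x_{u,i})$ is open if $u$ occurs positively in clause $i$, and is deleted otherwise. The fact $\beta(y_{u,i})$ is open if $u$ occurs negatively in clause $i$, and is deleted otherwise.

With one open fact of each kind, this gadget satisfies $\kappa$. With open facts of only one kind, it maps into $\varphi-\alpha(x)$ or $\varphi-\beta(y)$, and so it falsifies $\kappa$ by (N3).

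The open facts of clause $i$ all belong to one rule. Let $S_i$ be the set of their candidates. If the rule is plurality, use one ballot $[S_i\mid\{h\}]$ and quotas 1. If it is veto, use $|S_i|-1$ ballots $[\{g\}\mid S_i]$. No plurality quota can be exceeded. At least one open fact of each clause holds, and any one of them can be made the only one.

Hence $q$ can be falsified exactly when one literal can be chosen from each clause without choosing two opposite literals. This is the case exactly when the formula is satisfiable. ∎

**Lemma 7.** *If $\kappa$ satisfies (O2) or (O3), then $\mathsf{Necessity}(q)$ is coNP-hard.*

*Proof.* Satisfiability is NP-complete when each variable occurs in three different clauses, twice positively and once negatively. This follows by replacing each variable with a cycle of implications [12] and renaming literals. We reduce from this problem.

Our gadgets are called *pieces*, and each is named by the candidate of its open facts.

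- Under (O2), a *P-piece* is a copy of the $\mathsf{Pl}$-component or double component, with its $\mathsf{Pl}$-fact open. A *V-piece* is a copy of the $\mathsf{Ve}$-component, with its $\mathsf{Ve}$-fact open.
- Under (O3), every piece is a copy of $H$. In a *P-piece* the fact $\mathsf{Pl}(b)$ is open, in a *V-piece* the fact $\mathsf{Ve}(b)$ is open, and in a *double piece* both are open.

A complete piece satisfies $\kappa$. By (N3) or (O3), a piece that lacks an open fact falsifies $\kappa$.

The plurality quota of a P-piece is the number of ballots in which it is maximal, and that of a double piece is 1. A ballot *hits* a P-piece that is maximal in it but is not ranked first. It hits a V-piece that it ranks last. If no plurality quota is exceeded, a P-piece or V-piece loses its open fact exactly when it is hit.

We now define a *switch* $(p,p',p'')$, which can hit $p$, or alternatively both $p'$ and $p''$. The dummy $h$ may stand in for $p''$.

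- Under (O2), $p$ and $p''$ are distinct V-pieces and $p'$ is a P-piece. The switch is the ballot $[\{p,p'\}\mid\{p,p''\}]$. The pair $(p',p)$ hits $p$, and the pair $(p,p'')$ hits $p'$ and $p''$.
- Under (O3), $p$ and $p''$ are P-pieces and $p'$ is a V-piece. The switch has its own double piece $d$ and two ballots,
$$[\{d,p\}\mid\{d,h\}]\quad\text{and}\quad[\{d,p''\}\mid\{d,p'\}].$$
The pairs $(d,h),(p'',d)$ hit $p$. The pairs $(p,d),(d,p')$ hit $p'$ and $p''$. In both settings, $d$ is first once and last once.

Create a piece for each clause: a V-piece under (O2), and a P-piece under (O3). For each variable $u$, create a piece $a_u$ of the other kind. If $u$ is negative in the clause $\gamma_0$ and positive in $\gamma_1$ and $\gamma_2$, add the switches $(\gamma_0,a_u,\gamma_1)$ and $(\gamma_2,a_u,h)$.

Suppose that an assignment satisfies the formula. For a true $u$, let the first switch hit $a_u$ and $\gamma_1$, and the second hit $\gamma_2$. For a false $u$, let the first hit $\gamma_0$ and the second hit $a_u$. No plurality quota is exceeded, and every piece loses an open fact. Thus $D_T$ is a sum of structures that falsify $\kappa$, and $q$ is not necessary.

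Conversely, let $T$ falsify $q$. Only a double piece can exceed its plurality quota, by being first in both of its ballots. It would then win under both rules. All other winner facts of its copy of $H$ are fixed $\mathsf{Ve}$-facts, so the entire copy would lie in $D_T$, and $q$ would hold. Hence no plurality quota is exceeded. It follows that $\kappa$ is false and that every piece loses an open fact.

We claim that a switch that hits $p$ in $T$ hits neither $p'$ nor $p''$. Under (O2), its pair must be $(p',p)$. Under (O3), its first ballot ranks $d$ first, so $d$ is a plurality winner. To keep $d$ from winning under veto, the second ballot must have the pair $(p'',d)$. This proves the claim.

Declare $u$ false exactly when its first switch hits $\gamma_0$. In that case, the first switch hits neither $\gamma_1$ nor $a_u$. The second switch must then hit $a_u$, so it does not hit $\gamma_2$. Therefore the switches of $u$ hit only clauses that the value of $u$ satisfies. Every clause is hit, so the formula is satisfiable. ∎

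Lemmas 6 and 7 prove Theorem 3, and with it Theorem 1.

### 4.3 A Query Equivalent to Exact Matching

**Theorem 4.** *$\mathsf{Necessity}(q_d)$ and Exact Matching are equivalent under polynomial-time Turing reductions.*

*Proof.* One direction follows from Example 2 and Theorem 2. For the other, take a graph with $2N$ vertices, $m_R$ red edges and $m_B$ blue edges, and a target $k\in[0,N]$. Orient the edges arbitrarily. The candidates are the vertices, Adams, Baker, Cole, a further candidate $z$, and the two dummies. For each edge $(u,v)$, create the ballot $[\{c,u\}\mid\{c,v\}]$, where $c$ is Baker if the edge is red and Cole if it is blue.

Apply Lemma 5 with the following sets.

- $E_P$ contains Adams, with quota 0, and the vertices, with their out-degrees as quotas.
- $E_V$ contains $z$ and the vertices, with quota 0, Baker with quota $m_R-k-1$, and Cole with quota $m_B-(N-k)-1$.

Adams always wins under plurality, and only vertices can win under both rules. Call an edge *selected* if its ballot does not rank $c$ last. Baker and Cole both lose under veto exactly when both exceed their quotas. This means that at most $k$ red edges and at most $N-k$ blue edges are selected.

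Assume that this is so. A vertex then wins under both rules unless it misses a possible first place or receives a last place in one of the edge ballots. An unselected edge has the pair $(u,c)$, which harms neither endpoint. A selected edge can use the pair $(c,v)$, which harms both.

Hence $q_d$ can be falsified exactly when the vertices can be covered by at most $k$ red and at most $N-k$ blue edges. As there are $2N$ vertices, such a cover is a perfect matching with exactly $k$ red edges. ∎

**Corollary 1.** *$\mathsf{Necessity}(q)$ is in PTIME for every query without an obstructed block if and only if Exact Matching is in PTIME.*

## 5 Concluding Remarks

We classified the necessity of unions of conjunctive queries about the plurality and veto winners of one election as either coNP-complete or reducible to Exact Matching. The two rules interact only because a voter cannot rank the same candidate both first and last. That interaction produces two new obstructions, and it leads from bipartite matching to exact matching in general graphs.

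Among the unobstructed queries that name candidates, we have not determined which are as hard as Exact Matching. We also leave open the classification of two-rule queries with inequalities, integrity constraints or election variables, and the corresponding classification for possible answers.

## References

[1] D. Baumeister and J. Rothe. Taking the final step to a full dichotomy of the possible winner problem in pure scoring rules. *Inf. Process. Lett.*, 112(5), 2012.

[2] N. Betzler and B. Dorn. Towards a dichotomy for the possible winner problem in elections based on scoring rules. *J. Comput. Syst. Sci.*, 76(8), 2010.

[3] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM*, 59(6), 2012.

[4] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B, 1965.

[5] Z. Fitzsimmons and E. Hemaspaandra. Insight into voting problem complexity using randomized classes. In *IJCAI*, 2022.

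[6] M. R. Garey and D. S. Johnson. *Computers and Intractability*, problem LO2. Freeman, 1979.

[7] B. Kimelfeld, P. G. Kolaitis, and J. Stoyanovich. Computational social choice meets databases. In *IJCAI*, 2018. Extended version: arXiv:1805.04156.

[8] B. Kimelfeld, P. G. Kolaitis, and M. Tibi. Query evaluation in election databases. In *PODS*, 2019.

[9] K. Konczak and J. Lang. Voting procedures with incomplete preferences. In *IJCAI Workshop on Advances in Preference Handling*, 2005.

[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[11] C. H. Papadimitriou and M. Yannakakis. The complexity of restricted spanning tree problems. *J. ACM*, 29(2), 1982.

[12] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8(1), 1984.

[13] W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canad. J. Math.*, 6, 1954.
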